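# Forgetting in $M$ steps can require a gradient context of order $M^2\log M$ in tanh networks, and a quasi-polynomial one in general

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schiller and Müller showed that, if the state-transition Jacobians of a recurrent model decay exponentially, the error of truncated backpropagation through time is confined to layers at the two ends of the context. We determine how far this result extends when the model is only known to forget its initial state, at rate $e^{-1/M}$ along the given input sequence. For models with bounded, Lipschitz derivatives on an invariant convex body, the turnpike persists with the same rate, but its boundary layers can be much wider than $M$. We find their worst-case width up to constant factors as $M\to\infty$, with the regularity constants fixed. For uniformly analytic models the width is $M^2\ln M$, and a vanilla tanh network with seven states attains it. Without analyticity it is $M\,E(M\ln\Lambda)=M^{(1/2+o(1))\log_2M}$, where $\Lambda>1$ bounds the one-step Jacobians and $E'(\nu)=E(\nu/2)$, $E(0)=1$. Both lower bounds use designed data. On these data, too short a context on either side reverses the sign of the gradient, even if the other side is not truncated.

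## I. Introduction

Truncated backpropagation through time (TBPTT) trains a recurrent model on short windows of a long sequence [2]. Schiller and Müller [1] bound the resulting error by two exponentials, one for the missing past and one for the missing future. Their main hypothesis is that the flow $\phi_{t,k}$ from time $k$ to time $t$ satisfies

$$\|D_x\phi_{t,k}(x)\|\le C\rho^{t-k},\qquad \rho=e^{-1/M}. \tag{1}$$

A context of order $M\ln(CM)$ on each side then suffices.

As noted in [1], condition (1) makes the model forget its initial state. Forgetting is what a burn-in experiment displays, and it underlies the echo state property [7], [8]. It controls the forward truncation error directly. This raises two questions. Does forgetting alone give the two-sided turnpike? If so, how much longer than the burn-in must the context be?

Earlier analyses assume control of arbitrarily small perturbations. Miller and Hardt [3] require one-step contraction, and Aicher, Foti and Fox [4] require backpropagated gradients to decay in expectation. The burn-in analysis in [5] and the equivalence between contraction and exponential incremental stability in [6, Thm. 15] use bounds proportional to the distance between initial states. Such bounds can be differentiated, whereas a bound on the diameter of the set of reachable states cannot. We are not aware of published bounds on the gradient context in terms of this diameter alone.

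We answer both questions under regularity conditions close to those of [1]. Forgetting implies (1) and the turnpike, with the same $\rho$ (Theorem 1). For uniformly analytic models, the boundary layers have width $O(M^2\ln M)$, and a small network of the type used in the experiments of [1] attains this order (Theorem 2). If the derivatives are only Lipschitz, the worst-case width exceeds every power of $M$, and we again determine it up to a constant factor (Theorem 3). The lower bounds apply to every estimator that reads a single window chosen independently of the data (Proposition 1). As in [1], all statements concern a fixed parameter and input sequence.

Several ingredients are classical. Lemma 1 rests on Landau's inequality [9]. Amplifying a small nonlinear feature by a long expanding stretch is a device from smooth entropy theory [10], [11], where finite smoothness and analyticity also lead to different small-scale growth [12]. The function $E$ appears in Mahler's work on binary partitions [13]. The new step that gives constant-factor sharpness in Theorem 3 is a Legendre transform, under which the upper and lower bounds satisfy the same differential equation up to their source terms.

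## II. Problem setting

*Notation.* Norms are Euclidean or induced, time intervals consist of integers, and $a_+=\max\{a,0\}$. The symbol $c$ denotes a positive constant that depends only on the constants $K$ and $\Lambda$ below. Its value may change between occurrences.

### A. Full-context gradient

Fix a parameter $\theta$ and data $(u_t,y^{\rm d}_t)$ on $\mathcal T=[0,T-1]$. Write $f_t=f(\cdot,u_t;\theta)$ and $\phi_{t,k}=f_{t-1}\circ\cdots\circ f_k$. The states and the loss are

$$x_0=0,\qquad x_{t+1}=f_t(x_t),\qquad L(\theta)=\frac1T\sum_{t\in\mathcal T}l_t(x_t;\theta).$$

With $A_t=D_xf_t(x_t)$ and $B_t=D_\theta f_t(x_t)$, backpropagation computes

$$p_T=0,\qquad p_t=\nabla_xl_t+A_t^\top p_{t+1},\qquad g_t=\nabla_\theta l_t+B_t^\top p_{t+1}.$$

Thus $g_t$ is the derivative of the summed losses with respect to the copy of $\theta$ used at time $t$, and $\nabla_\theta L=\frac1T\sum_tg_t$.

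### B. Truncated-context gradient

On a context $\mathcal C=[r,s]\subseteq\mathcal T$, the same recursions are run from $\hat x_r=0$ and $\hat p_{s+1}=0$. They produce $\hat g_t$ for $t\in\mathcal C$. For an update interval $\mathcal U=[t_0,t_1]\subseteq\mathcal C$, let $G_{\mathcal U}$ and $\widehat G_{\mathcal U}$ be the averages of $g_t$ and $\hat g_t$ over $\mathcal U$. The past and future extensions are $T_{\rm P}=t_0-r$ and $T_{\rm F}=s-t_1$.

## III. Theoretical analysis

### A. Main assumptions and preliminary estimates

Let $K\ge2$, $\Lambda>1$ and $M\ge2$, and put $\rho=e^{-1/M}$ and $\ell=\ln\Lambda$.

**Assumption 1 (Domain and regularity).** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains the unit ball about $0$, has diameter at most $K$, and satisfies $f_t(\mathcal X)\subseteq\mathcal X$. On $\mathcal X$, we have $\|D_xf_t\|\le\Lambda$ and $\|D_\theta f_t\|,\|\nabla_xl_t\|\le K$. The maps $D_xf_t$, $D_\theta f_t$, $\nabla_xl_t$ and $\nabla_\theta l_t$ are $K$-Lipschitz in $x$.

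Compared with the regularity conditions in [1], this adds invariance, an interior ball and an explicit one-step bound. The next condition replaces (1).

**Assumption 2 (Forgetting).** For $0\le k\le t\le T$, we have $\operatorname{diam}\phi_{t,k}(\mathcal X)\le K\rho^{t-k}$.

The last condition is used only where stated.

**Assumption 3 (Uniform analyticity).** Each $f_t$ extends holomorphically to a neighborhood of $\mathcal X^{\mathbb C}=\{x\in\mathbb C^d:\operatorname{dist}(x,\mathcal X)\le1/K\}$, with $\|D_xf_t\|\le K$ on $\mathcal X^{\mathbb C}$.

Vanilla tanh networks, GRUs and LSTMs with bounded inputs satisfy Assumption 3, with $K$ depending on the network, the domain and the input bound.

For $0\le n\le T$, let $J_n=\max\|D_x\phi_{k+n,k}(x)\|$, where the maximum is over $k$ and $x\in\mathcal X$. Then $J_0=1$ and $J_n\le\Lambda^n$.

**Lemma 1.** Under Assumptions 1 and 2, for $1\le n\le T$,

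$$J_n^2\le K^4\rho^n\max\Big\{\rho^n,\ \sum_{j=0}^{n-1}J_{n-1-j}J_j^2\Big\}. \tag{2}$$

*Proof.* Let $\phi$ be an $n$-step flow, and let $H$ be $K$ times the maximum in (2). Trajectories from $x,x'\in\mathcal X$ are within $J_j\|x-x'\|$ of each other after $j$ steps. Exchanging the one-step Jacobians one at a time gives

$$\|D\phi(x)-D\phi(x')\|\le\sum_{j<n}J_{n-1-j}\cdot KJ_j\|x-x'\|\cdot J_j\le H\|x-x'\|.$$

For a unit vector $v$ and $\eta\in(0,1]$, the points $(1-\eta)x\pm\eta v$ lie in $\mathcal X$, within $\eta K$ of $x$. Taylor's formula and Assumption 2 yield

$$2\eta\|D\phi(x)v\|\le K\rho^n+HK^2\eta^2.$$

The choice $\eta^2=\rho^n/(HK)\le1$ gives $J_n^2\le K^3\rho^nH$. ∎

The next lemma turns slow growth of $J_n$ into decay at the full rate.

**Lemma 2.** Let Assumptions 1 and 2 hold. If $J_n\le Q\rho^{-n/4}$ for all $n$, then (1) holds with $\ln C\le c\ln(MQ)$.

*Proof.* Note that $Q\ge1$. For $n\ge1$, (2) gives $J_n^2\le K^4Q^3n\rho^{n/2}$. Since $n\rho^{n/4}\le2M$, we obtain $J_n\le Q_1\rho^{n/8}$ for all $n\geq0$, where $Q_1^2=2MK^4Q^3$.

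Let $C=\max_nJ_n\rho^{-n}$. We may assume $C>K^2$. At a maximizing $n$, the maximum in (2) is then the sum. Using $J_{n-1-j}\le C\rho^{n-1-j}$ and $\rho^{-1}\le2$, we get

$$C\le2K^4\sum_{j<n}\rho^{-j}J_j^2.$$

Moreover,

$$J_j^2\le(C\rho^j)^{13/14}(Q_1\rho^{j/8})^{15/14}=C^{13/14}Q_1^{15/14}\rho^{17j/16}.$$

As $\sum_j\rho^{j/16}\le17M$, it follows that $C^{1/14}\le34MK^4Q_1^{15/14}$. ∎

Now define, for $\nu,a,\mu>0$,

$$e_k(\nu)=\frac{\nu^k}{k!\,2^{k(k-1)/2}},\qquad E(\nu)=\sum_{k\ge0}e_k(\nu),\qquad Y_a(\mu)=\sum_{k\ge1}e_k\big(M(a-2^{k-1}\mu)_+\big).$$

Clearly $Y_a\le E(Ma)$. Also, $E(\nu)=\nu^{(1/2+o(1))\log_2\nu}$ as $\nu\to\infty$. The lower bound comes from the term $k=\lfloor\log_2\nu\rfloor$, and the upper bound from $k!\,e_k(\nu)\le2^{(\log_2\nu+1/2)^2/2}$.

**Lemma 3.**

1. Let $F$ be locally Lipschitz on $(0,\infty)$ and zero for large arguments. Suppose that, for finitely many $a_i,\beta_i>0$ and almost all $\mu$,
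$$-F'(\mu)\le M\Big(F(2\mu)+\sum_i\beta_i\mathbf 1_{\{\mu<a_i\}}\Big).$$
Then $F\le\sum_i\beta_iY_{a_i}$. The same holds with both inequalities reversed.
2. For all $\nu>0$, $E(3\nu/4)\le\nu^{-1/5}E(\nu)$.
3. If $Ma\ge4$, then $Y_a(2/M)\ge E(Ma)/54$.

*Proof.* 1) Since $e_k'=2^{1-k}e_{k-1}$, we have $-Y_a'(\mu)=M(Y_a(2\mu)+\mathbf 1_{\{\mu<a\}})$ almost everywhere. Hence $Z=F-\sum_i\beta_iY_{a_i}$ satisfies $-Z'(\mu)\le MZ(2\mu)$ and vanishes for large $\mu$. If $Z\le0$ on $[2\mu_0,\infty)$, then $Z$ is nondecreasing on $[\mu_0,\infty)$, and therefore nonpositive there. Repeated halving of $\mu_0$ proves the claim. For the reverse statement, use $-Z$.

2) The ratios $\lambda_k=e_k(\nu)/e_{k-1}(\nu)=\nu/(k2^{k-1})$ satisfy $\lambda_{k+1}\ge\nu4^{-k}$. As $4^{1/5}<4/3$, this gives $(3/4)^ke_k\le\nu^{-1/5}e_k^{4/5}e_{k+1}^{1/5}$. Sum over $k$ and apply Hölder's inequality.

3) Let $\nu=Ma$, and let $k\geq1$ be the last index with $\lambda_k\ge4$. By Bernoulli's inequality, the $k$th term of $Y_a(2/M)$ is

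$$e_k(\nu-2^k)\ge e_k(\nu)(1-2/\lambda_k)\ge e_k(\nu)/2.$$

Since $\lambda_{j+1}\le\lambda_j/2$ for all $j$, we also have

$$E(\nu)\le e_k(\nu)\Big(\frac43+\sum_{i\ge1}4^i2^{-i(i-1)/2}\Big)\le27e_k(\nu).\qquad∎$$

### B. Gradient turnpike under forgetting

**Theorem 1 (Width of the boundary layers).** Consider either of the following cases:

(a) Assumptions 1–3 hold and $W=M^2\ln M$.

(b) Assumptions 1 and 2 hold and $W=M\,E(M\ln\Lambda)$.

Then there is $c=c(K,\Lambda)$ such that (1) holds on $\mathcal X$ with $\ln C\le cW/M$. Moreover, for every context $[r,s]$ and every $t\in[r,s]$,

$$\|\hat g_t-g_t\|\le\rho^{\,t-r-cW}+\rho^{\,s-t-cW}. \tag{3}$$

*Proof.* In each case we verify the hypothesis of Lemma 2 with $\ln Q\le cW/M$. Since $\ln M\le cW/M$, this proves the claim about $C$. We then derive (3).

*Case (a).* Fix $k$ and $x,x'\in\mathcal X$, and set

$$\Gamma_0(\zeta)=x+(x'-x)\sin^2\zeta,\qquad\Gamma_j=\phi_{k+j,k}\circ\Gamma_0.$$

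Call $h>0$ *good for $j$* if $\Gamma_0,\dots,\Gamma_j$ map the strip $|\operatorname{Im}\zeta|\le h$ into $\mathcal X^{\mathbb C}$. On the convex set $\mathcal X^{\mathbb C}$, each $f_t$ multiplies the distance to $\mathcal X$ by at most $K$. For $|\operatorname{Im}\zeta|\le1/2$, we have $\operatorname{dist}(\Gamma_0(\zeta),\mathcal X)\le2K|\operatorname{Im}\zeta|$. Hence, with $m=\lceil M\ln(2K^2)\rceil$, the width $h_j=K^{-m-3}$ is good for each $j\le m$.

Let $j>m$, and let $h_{j-1}$ be good for $j-1$. On that strip, $\Gamma_j-\Gamma_j(0)$ is holomorphic with norm at most $K+1\le2K$. On the real axis its norm is at most $K\rho^j$, by Assumption 2. Hadamard's three-lines theorem, applied to each half of the strip, gives

$$\|\Gamma_j(\zeta)-\Gamma_j(0)\|\le2K\rho^{\,j(1-|\operatorname{Im}\zeta|/h_{j-1})}.$$

For $|\operatorname{Im}\zeta|\le h_j:=(1-m/j)h_{j-1}$, the right side is at most $2K\rho^m\le1/K$. So $h_j$ is good for $j$, and by induction $h_j=K^{-m-3}/\binom jm$.

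The coefficient of $\zeta^2$ in $\Gamma_j$ is $D_x\phi_{k+j,k}(x)(x'-x)$. By Cauchy's estimate, its norm is at most $2K/h_j^2$. Taking $x'=\pm v$ for unit vectors $v$ and subtracting gives $J_j\le2K/h_j^2$. Finally, $\binom jm\le j^m/m!\le(8M)^m\rho^{-j/8}$. We may therefore take $Q=2K^{2m+7}(8M)^{2m}$, for which $\ln Q\le cM\ln M$.

*Case (b).* Let $\delta=1/(4M)$ and

$$F(\mu)=\max_{0\le n\le T}\big(\ln J_n-(\mu+\delta)n\big),\qquad\mu\ge0.$$

This function is nonnegative, continuous and piecewise affine, and it vanishes for $\mu\ge\ell$. Away from its corners, $-F'(\mu)$ equals the maximizing index $n$.

Suppose this index is positive. Then $J_n\ge1$ and $J_j\le J_ne^{-(\mu+\delta)(n-j)}$ for all $j$. Dividing (2) by $J_n^2$ gives

$$e^{n/M}\le K^4S,\qquad S=\sum_{i<n}J_ie^{-2(\mu+\delta)i}.$$

The definition of $F(2\mu)$ implies $S\le e^{F(2\mu)}\sum_ie^{-\delta i}\le5Me^{F(2\mu)}$. If $\mu\ge3\ell/4$, then $J_i\le\Lambda^i$ also gives $S\le(1-\Lambda^{-1/2})^{-1}$. With $\beta=4\ln K-\ln(1-\Lambda^{-1/2})$, we conclude that almost everywhere

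$$-F'(\mu)\le M\big(F(2\mu)+\beta\mathbf 1_{\{\mu<\ell\}}+\ln(5M)\mathbf 1_{\{\mu<3\ell/4\}}\big).$$

Parts 1 and 2 of Lemma 3, with $\mu\to0$, yield

$$F(0)\le\beta E(M\ell)+\ln(5M)E(3M\ell/4)\le cE(M\ell).$$

We take $Q=e^{F(0)}$.

*The gradient bound.* This step follows the proof of [1, Thm. 1]. By (1), all adjoints have norm at most $\bar p=2MCK$. By Assumption 2, $\|\hat x_t-x_t\|\le K\rho^{t-r}$. Thus $\Delta_t=\hat p_t-p_t$ satisfies $\|\Delta_{s+1}\|\le\bar p$ and

$$\|\Delta_t-A_t^\top\Delta_{t+1}\|\le K^2(1+\bar p)\rho^{t-r}.$$

Unrolling gives $\|\Delta_{t+1}\|\le C\bar p\rho^{s-t}+2MCK^2(1+\bar p)\rho^{t-r}$. Consequently,

$$\|\hat g_t-g_t\|\le K^2(1+\bar p)\rho^{t-r}+K\|\Delta_{t+1}\|\le9M^2C^2K^4(\rho^{t-r}+\rho^{s-t}).$$

The prefactor is at most $\rho^{-cW}$, which proves (3). ∎

### C. Matching lower bounds

Call a problem with scalar $\theta$ **$N$-deceptive** if there is a time $\tau\in[N,T-1-N]$ such that, at $\theta=0$:

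- $g_t=\hat g_t=0$ for all $t\ne\tau$ and all contexts;
- $g_\tau=T$, so that $\nabla_\theta L=1$;
- $\hat g_\tau\le-1$ for every context $\mathcal C\ne\mathcal T$ that contains $\tau$.

For such a problem, the context $[1,T-1]$ shows that (3) fails if $cW$ is replaced by $N-1$ or any smaller number.

Both constructions use a *channel*. This is a family of smooth maps $P_w:\mathbb R\to\mathbb R$, indexed by input values $w$ called *letters*, with $P_w(0)=0$ and *slope* $P_w'(0)\ge0$. For each $\gamma\in[0,1]$, the family must contain a letter $\langle\gamma\rangle$ of slope $\gamma$ with

$$|P_{\langle\gamma\rangle}(z)|\le\gamma\min\{|z|,1\}. \tag{4}$$

A *word* $\omega$ is a finite sequence of letters, applied from left to right. Its length is $|\omega|$, and its slope $\pi(\omega)$ is the product of the slopes of its letters. For $R\ge1$, a word is *$R$-admissible* if every run of $m\ge1$ consecutive letters maps $\mathbb R$ into $[-R\rho^m,R\rho^m]$.

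We place the channel in the model

$$z^+=P_w(z+\theta q),\qquad\xi^+=\tanh(\rho\xi+b),\qquad y=z+\xi+\theta q, \tag{5}$$

with input $(w,q,b)$ and loss $l_t=\frac12(y-y_t^{\rm d})^2$.

**Lemma 4.** Let $\omega$ be $R$-admissible, and let $n=|\omega|$, $N\ge1$ and $T=2N+n+1$. Suppose that

$$\pi(\omega)\rho^{n+N}\ge2M(T+1). \tag{6}$$

Then (5) is $N$-deceptive for some data whose letters form an $R$-admissible word and which satisfy $q_t,b_t\in\{0,1\}$ and $|y_t^{\rm d}|\le2$.

*Proof.* By (6), there is $\gamma\in(0,\rho]$ with $\pi(\omega)\gamma^N=T+1$. Use the word

$$\langle0\rangle^N\,\omega\,\langle\gamma\rangle^N\,\langle0\rangle.$$

It is $R$-admissible by (4) and because all letters fix $0$. Set $\tau=N$ and $q_N=b_0=1$, and let all other $q_t,b_t$ vanish. Choose the targets so that the full-context residual $\epsilon_t=y_t-y_t^{\rm d}$ at $\theta=0$ equals $-1$ at $t=N$, equals $1$ at $t=T-1$, and is zero otherwise.

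At $\theta=0$ we have $z_t=\hat z_t=0$, and the parameter acts only at time $N$. Let $\Pi_k\ge0$ be the product of the slopes at times $N,\dots,k-1$. Then $\Pi_N=1$, $\Pi_{N+n}=\pi(\omega)$ and $\Pi_{T-1}=T+1$. The chain rule gives

$$g_N=\sum_{k=N}^{T-1}\Pi_k\epsilon_k=T,\qquad\hat g_N=\sum_{k=N}^s\Pi_k(\epsilon_k+\hat\xi_k-\xi_k).$$

Here $\hat\xi_k=\xi_k\ge0$ if $r=0$, and $\hat\xi_k=0$ if $r\ge1$. Hence $\hat g_N\le-1$ whenever $s<T-1$.

It remains to treat $s=T-1$ and $r\ge1$. The inequality $1/\tanh a\le1+1/a$ for $a>0$ gives $\xi_1\ge1/2$ and

$$\rho^{k+1}/\xi_{k+1}\le\rho^k/\xi_k+\rho^{k+1},\qquad k\ge1.$$

Summing yields $\xi_k\ge\rho^k/(2M)$. By (6), $\hat g_N\le T-\pi(\omega)\xi_{N+n}\le-1$. ∎

It therefore suffices to find admissible words of large slope.

**Theorem 2 (Vanilla tanh networks).** There are absolute constants $K,\Lambda,M_0$ with the following property. For every $M\ge M_0$, there is an $N$-deceptive problem with

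$$N\ge\tfrac1{25}M^2\ln M$$

that satisfies Assumptions 1–3. Its model is a network $x^+=\tanh(Ax+Bu)$ with seven states, linear output, squared loss and one trained parameter.

*Proof.* *Step 1: the channel.* For $\gamma\in[0,2]$, choose $v\in[0,1]$ with $\gamma=4\tanh^2v$. With $\sigma=\tanh z$, the addition formula gives

$$S_\gamma(z):=4\tanh z-2\tanh(z+v)-2\tanh(z-v)=\gamma\sigma\,\frac{1-\sigma^2}{1-\gamma\sigma^2/4}.$$

The letters are pairs $(\gamma,\gamma')$ with $0\le\gamma'\le\gamma\le2$, and

$$P_{\gamma,\gamma'}(z)=\tfrac12S_\gamma(2z)-S_{\gamma'}(z).$$

These maps have slope $\gamma-\gamma'$ and are bounded by $3$. The letters $\langle\gamma\rangle=(\gamma,0)$ satisfy (4) for all $\gamma\le2$.

Let $v'$ correspond to $\gamma'$, and put $\alpha=(2,2,2,1,1,1)^\top$ and $\chi=(2,-1,-1,-4,2,2)^\top$. The six neurons

$$x^+=\tanh\big(\alpha(\chi^\top x+\theta q)+(0,v,-v,0,v',-v')^\top\big)$$

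realize the first equation of (5), with $z=\chi^\top x$. The seventh neuron is $\xi$. Assumptions 1 and 3 hold on $[-1,1]^7$ with absolute constants. The vector $x^+$ is a $\sqrt{15}$-Lipschitz function of $z$, and $\xi$ contracts at rate $\rho$. Hence Assumption 2 holds, with an absolute $K$, along every $9$-admissible word.

*Step 2: halving the range at unit slope.* Since $S_1(z)=z-\frac{13}{12}z^3+O(z^5)$, we can write

$$P_{1+\varepsilon,1}(z)=\varepsilon z-\kappa(z,\varepsilon)z^3,$$

where $\kappa$ is continuous and $\kappa(0,0)=13/4$. Fix an integer $j_0\ge1$ such that $3\le\kappa\le4$ for $|z|\le2^{-j_0}$ and $0\le\varepsilon\le4^{1-j_0}$.

For $j\ge j_0$, put $a=2^{-j}$ and $\varepsilon=4a^2$, and define the word

$$\mathsf B_j=(1+\varepsilon,1)\,\langle2\rangle^{2j-2}.$$

It has length $2j-1$ and slope $1$. If it starts from $|z|\le a$, then by (4) every state it produces has modulus at most

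$$\frac{|P_{1+\varepsilon,1}(z)|}{\varepsilon}\le|z|\Big(1-\frac{3z^2}{4a^2}\Big)\le\min\{|z|,a/2\}. \tag{7}$$

*Step 3: the word.* For $j_0\le k\le\sqrt M/3$, let $m_k=\lfloor M/(8k)\rfloor$, and let *phase $k$* be the word

$$\langle2^{-j_0}\rangle\,\mathsf B_{j_0}\mathsf B_{j_0+1}\cdots\mathsf B_k\,\big(\langle2\rangle\mathsf B_k\big)^{m_k}.$$

Its slope is $2^{m_k-j_0}$. For $M\ge8$, its length is at most $1+k^2+2km_k\le M/2$. By (4) and (7), it has two properties:

- From any initial state, it ends with $|z|\le2^{-k-1}$.
- If it starts with $|z|\le2^{-k}$, this bound holds throughout.

Let $\omega$ consist of all phases in increasing order. A run of $m\le M$ letters ends with $|z|\le3\le9\rho^m$. A longer run that ends in phase $k$ contains all of phase $k-1$ and has length $m\le kM/2$. By the two properties, it ends with $|z|\le2^{-k}\le e^{-k/2}\le\rho^m$. Thus $\omega$ is $9$-admissible.

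Finally, $|\omega|\le M^{3/2}$ and

$$\ln\pi(\omega)=\ln2\sum_k(m_k-j_0)=\frac{\ln2}{16}M\ln M+O(M).$$

Since $(\ln2)/16>1/25$, condition (6) holds for $N=\lceil M^2\ln M/25\rceil$ and large $M$. Lemma 4 completes the proof. ∎

Without uniform analyticity, a single letter can confine the state to an arbitrarily small range while keeping a comparatively large slope. This permits a recursive construction.

**Theorem 3 (Lipschitz derivatives).** Let $\Lambda>1$ and $K=24\Lambda^2$. For every sufficiently large $M$, there is an $N$-deceptive problem with two states and squared loss that satisfies Assumptions 1 and 2, with

$$N\ge\tfrac1{100}M\,E(M\ln\Lambda).$$

*Proof.* Use the letters $w\in[0,\Lambda]$, with

$$P_w(z)=w^2\tanh(z/w),\qquad P_0=0.$$

The letter $w$ has slope $w$, and

$$|P_w(z)|\le\min\{w|z|,w^2\},\qquad|P_w'|\le\Lambda,\qquad|P_w''|\le1.$$

In particular, (4) holds with $\langle\gamma\rangle=\gamma$. Put $R=8\Lambda^2$; below, "admissible" means $R$-admissible. For admissible words and data bounded as in Lemma 4, the model (5) satisfies Assumptions 1 and 2 on $[-R,R]\times[-1,1]$ with $K=3R$.

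Write $\tilde\pi(\omega)=\pi(\omega)\rho^{-|\omega|}$ and $E_M=E(M\ell)$. Theorem 1(b) shows that $\ln\tilde\pi(\omega)\le cE_M$ for every admissible word. For $\mu>0$, define

$$F(\mu)=\max_{\omega\text{ admissible}}\big(\ln\tilde\pi(\omega)-\mu|\omega|\big).$$

The empty word gives $F\ge0$, so only lengths up to $cE_M/\mu$ matter. The admissible words of each length form a compact set. Hence the maximum is attained, and $F$ is locally a maximum of finitely many affine functions. Away from corners, $-F'(\mu)$ is the length of a maximizer. Also, $F(\mu)=0$ for $\mu\ge\ell+1/M$.

Fix $0<\mu<\ell+1/M$. Let $\omega$ be a maximizer for $\mu$, of length $n$, and let $\omega'$ be a maximizer for $2\mu$, of length $m$. Every prefix $\omega''$ of $\omega'$ is admissible and no longer than $\omega'$, so $\tilde\pi(\omega'')\le\tilde\pi(\omega')$. Set

$$w=\min\Big\{\Lambda,\ \sqrt{R\rho^{n+1}/\tilde\pi(\omega')}\Big\}.$$

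We claim that $\omega\,w\,\omega'$ is admissible. Only runs containing the middle letter need checking. Such a run ends with a possibly empty prefix $\omega''$ of $\omega'$, and its length is at most $n+1+|\omega''|$. Its final state satisfies

$$|z|\le w^2\pi(\omega'')\le R\rho^{\,n+1+|\omega''|},$$

which proves the claim.

The new word cannot improve on the maximizer $\omega$. Therefore

$$\ln w+\frac1M-\mu+\big(\ln\tilde\pi(\omega')-\mu m\big)\le0.$$

The bracket is at least $F(2\mu)\ge0$, which excludes $w=\Lambda$. Substituting the other value of $w$ and multiplying by two gives

$$\frac nM\ge\ln R+\frac1M-2\mu+F(2\mu)\ge\ln8-\frac1M+F(2\mu)\ge1+F(2\mu).$$

Thus $-F'(\mu)\ge M(F(2\mu)+\mathbf 1_{\{\mu<\ell\}})$ for almost all $\mu>0$. Part 1 of Lemma 3 yields

$$F\ge Y_\ell. \tag{8}$$

By part 3 of that lemma, a maximizer $\omega$ for $\mu=2/M$ satisfies

$$\pi(\omega)\rho^{|\omega|}\ge e^{E_M/54},\qquad|\omega|\le cME_M.$$

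Take $N=\lceil ME_M/100\rceil$. The left side of (6) is at least $e^{E_M/54-E_M/100-1}$, and the right side is at most $cM^2E_M$. Since $E_M\ge M\ell$, condition (6) holds for large $M$, and Lemma 4 applies. ∎

### D. Implications for learning

The following corollary states these results in terms of the update gradient.

**Corollary 1 (Sufficient and necessary context).**

1. In either case of Theorem 1, if $\varepsilon>0$ and $T_{\rm P},T_{\rm F}\ge cW+M\ln(2/\varepsilon)$, then $\|\widehat G_{\mathcal U}-G_{\mathcal U}\|\le\varepsilon$.
2. Consider a problem from Theorem 2 or 3 at $\theta=0$. Suppose that every time index has positive probability of lying in the sampled update interval, and that always $|\mathcal U|+\min\{T_{\rm P},T_{\rm F}\}\le N$. Then $\mathbb E[\widehat G_{\mathcal U}]<0$, although $\nabla_\theta L=1$.

*Proof.* The first statement follows by averaging (3). For the second, $\widehat G_{\mathcal U}=0$ if $\tau\notin\mathcal U$. If $\tau\in\mathcal U$, the length restriction forces $r\ge1$ or $s\le T-2$. Hence $\widehat G_{\mathcal U}\le-1/|\mathcal U|$. ∎

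In the second statement, the expected update is an ascent direction, however long the other extension is. Processing the window differently does not restore a guarantee of descent.

**Proposition 1 (Arbitrary window estimators).** Fix the model and $N$ from Theorem 2 or 3. Let an estimator draw an interval of at most $N$ time indices, independently of the data, and return any real function of that interval and its samples. Then there are data satisfying the assumptions of the respective theorem for which, at $\theta=0$, $|\nabla_\theta L|\ge1$ and the mean of the estimator is not positively aligned with $\nabla_\theta L$.

*Proof.* In Lemma 4, replace $q_N$ by $\sigma_1\in\{\pm1\}$, and change the last target so that $\epsilon_{T-1}=\sigma_2\in\{\pm1\}$. The assumptions still hold, and

$$T\,\nabla_\theta L=\sigma_1\big(\sigma_2(T+1)-1\big).$$

This has modulus at least $T$ and the sign of $\sigma_1\sigma_2$. No sampled interval contains both $N$ and $T-1$, so the mean of the estimator has the form $\psi_1(\sigma_1)+\psi_2(\sigma_2)$. The four numbers $\sigma_1\sigma_2(\psi_1(\sigma_1)+\psi_2(\sigma_2))$ sum to zero, so at least one is nonpositive. ∎

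## IV. Numerical example

Inequality (8) holds for every $M\ge2$ and can be evaluated by hand. Take $M=100$ and $\Lambda=2$, so that $\rho\approx0.99$, $R=32$ and $M\ell>69.3$. Three terms of the series give

$$F(1/M)\ge e_3(65.3)+e_4(61.3)+e_5(53.3)>18{,}000.$$

Hence some admissible word has slope greater than $e^{18{,}000}$. Append $1.8\times10^6$ letters equal to $\rho$. The word remains admissible, and its slope still exceeds $1$.

Along this input sequence, the neuron $z^+=w^2\tanh(z/w)$ brings any two states within $10^{-6}$ of each other in $1{,}800$ steps, from any starting time. Yet one of its transition Jacobians exceeds $1$ over more than $1.8$ million steps.

## V. Conclusion

Under Assumption 1, the Jacobian hypothesis of [1] can be replaced by exponential forgetting without changing the rate of the gradient turnpike. The cost lies in the boundary layers. Their worst-case width has order $M^2\ln M$ for uniformly analytic models and order $M\,E(M\ln\Lambda)$ in general, and the lower bounds hold for the past and the future separately. A burn-in that makes the states accurate therefore does not certify a gradient context of comparable length. The examples use designed inputs, and it remains open how wide the layers are for trained networks on typical data.
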